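# The Best Deformation in Generalized Empirical Localization: A $K^{5/3}$ Threshold for Monotone or Stable Ratio Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized empirical localization fits an unnormalized discrete model through the ratio of the model to the empirical distribution, deformed by an arbitrary function. We determine how much the choice of this function can gain for log-linear models with at most $K$ states, bounded features and nondegenerate Fisher information. For $n\ge K(\log K)^7$, an explicit convex criterion stays within $O_P((K/n)^{5/4}+K^{5/6}/n)$ of the maximum likelihood estimator. Already for a scalar parameter, no estimator based on the distribution of the ratio has a better worst-case order, provided that it is monotone or stable in the ratio. In this class, uniform efficiency is possible exactly when $n\gg K^{5/3}$. The original estimator with a fixed smooth deformation of polynomial growth needs $n\gg K^2$.

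**Keywords:** Unnormalized model · Empirical localization · Asymptotic efficiency · Lower bound

## 1 Introduction

The Maximum Likelihood Estimator (MLE) of a discrete model requires a normalization constant, which is a sum over all states. Empirical localization [10] avoids this sum by comparing the model with the empirical distribution on the observed states only. Takenouchi [8] generalized the method to a quasi-arithmetic mean generated by a function $u$. Further extensions are self density-ratio matching [11] and deformed Bregman divergences [9].

On discrete spaces, these works prove efficiency for a fixed model as the sample size $n$ grows. The limit in [8] is the same for every $u$, although the experiments there show that some functions need more examples than others. In this paper, we ask how many examples the best $u$ needs when the number $K$ of states also grows. For log-linear models with bounded features and nondegenerate Fisher information, the answer is governed by

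$$\Delta=(K/n)^{5/4}+K^{5/6}/n. \tag{1}$$

A deformation depending on $n$ and $K$ comes within $O_P(\Delta)$ of the MLE when $n/K\to\infty$ (Proposition 2). For a scalar parameter and $n\ge K(\log K)^7$, this order is optimal among all monotone or stable ratio estimators, as defined in Sect. 2.2 (Proposition 3). The resulting efficiency threshold is $K^{5/3}$, whereas a fixed smooth deformation of polynomial growth needs $n\gg K^2$ (Proposition 4).

The exponent comes from the integrality of counts. A state with mean count $\Lambda$ has ratios spread over a width $\Lambda^{-1/2}$. A state with mean count $\sqrt\Lambda$ has ratios on a grid of that same spacing. We show that states of the second kind can hide a shift in states of the first kind.

Several ingredients come from earlier work. Our estimating function is a residual adjustment function in the sense of Lindsay [7], clipped as in Huber [5]. Empty-cell corrections for such estimators are studied in [2]. Matching two Poisson mixtures is a standard route to lower bounds on large alphabets [13]. Estimation of a normalization constant from sampled weights is studied in [3,4], by procedures that use counts and weights separately. We know of no earlier bound on the best choice of deformation.

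## 2 Settings

Let $\mathcal X$ be finite and write $\langle f\rangle=\sum_xf(x)$. We consider

$$q_\theta(x)=h(x)\exp(\theta^T\phi(x)),\qquad \bar q_\theta=q_\theta/Z_\theta,\qquad Z_\theta=\langle q_\theta\rangle,$$

with $h>0$ and $\theta\in\mathbb R^d$. Fix $d$ and $\iota\in(0,1/200]$. The class $\mathcal M_K$ consists of all $(\mathcal X,h,\phi,\theta_0)$ with $|\mathcal X|\le K$, $\|\phi\|\le1$, and all eigenvalues of the Fisher information at $\theta_0$ at least $\iota$.

We observe $n$ independent examples from $\bar q_{\theta_0}$, with counts $n_x$ and empirical distribution $\tilde p=n_x/n$. Throughout, $n,K\to\infty$ and stochastic orders are uniform over $\mathcal M_K$. The letters $c,C$ denote positive constants independent of $n$, $K$ and the model.

An estimator $T$ is *uniformly efficient* if $T-\hat\theta_{MLE}=o_P(n^{-1/2})$. This is the uniform version of the usual characterization of efficient regular estimators [12, Lemma 8.14].

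### 2.1 Generalized Empirical Localization

Let $u$ be increasing with inverse $\xi$. Following [8], put

$$\tilde r_\alpha=\tilde p\,a_\alpha(q_\theta/\tilde p),\qquad a_\alpha(t)=u\big(\alpha\xi(1)+(1-\alpha)\xi(t)\big)$$

on observed states, and $\tilde r_\alpha=0$ elsewhere. The estimator of [8] minimizes

$$\tfrac1{1+\gamma}\log\langle\tilde r_\alpha\rangle+\tfrac\gamma{1+\gamma}\log\langle\tilde r_{\alpha'}\rangle-\log\big\langle\tilde r_\alpha^{1/(1+\gamma)}\tilde r_{\alpha'}^{\gamma/(1+\gamma)}\big\rangle. \tag{2}$$

We also use the extended KL-divergence $\mathrm{KL}(f,g)=\langle f\log(f/g)-f+g\rangle$.

### 2.2 Ratio Estimators

The *ratio distribution* $\mu$ is the law of $(h(x)/\tilde p(x),\phi(x))$ under $\tilde p$. A *ratio estimator* is a measurable function $T(\mu)$, which may depend on $n$ and $K$. Every criterion built from sums $\langle\tilde p f(q_\theta/\tilde p)\rangle$ gives a ratio estimator. This covers (2) for all $u,\alpha,\alpha',\gamma$, the discrete estimators of [10,11], and the KL and $\alpha$-divergence cases of [9].

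We need one of two regularity conditions. They concern only *binary models*, where $d=1$ and $\phi\in\{0,1\}$. Call $\mu,\mu'$ *comparable* if they coincide on $\{\phi=0\}$. Let $F,F'$ be their conditional distribution functions of the ratio given $\phi=1$. Fix any $r\ge0$.

* $T$ is **monotone** if $T(\mu')\le T(\mu)$ for all comparable pairs with $F'\le F$.
* $T$ is **$L$-stable** if
$$|T(\mu)-T(\mu')|\le L\int_0^\infty|F-F'|\,(t^r+t^{-r})\,dt$$
for all comparable pairs in some set $\mathcal G$. This set must have probability at least $0.99$ under each binary model in $\mathcal M_K$ with $|\theta_0|\le1$ and $1/2\le Z_{\theta_0}\le2$.

Monotonicity says that raising the ratios on $\{\phi=1\}$ does not raise the estimate. It requires no smoothness. Stability is a Lipschitz condition in a weighted Wasserstein distance and requires no convexity.

## 3 Proposed Estimator

Put $\delta=\max\{(300K/(\iota n))^{1/2},K^{-1/3}\}$. We assume $n/K\to\infty$, so that $\delta\to0$. Define

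$$s_\pm=1\pm\delta+\frac{\delta^2}6,\qquad \omega_\pm=\frac{1-\delta}{1\pm\delta/6},$$

$$A(t)=t-1+\omega_+(1-s_+t)_+-\omega_-(s_-t-1)_+,\qquad \rho(t)=\int_1^t\frac{A(y)}y\,dy.$$

The function $A$ is piecewise linear. Its slope is $1$ on $[1/s_+,1/s_-]$, and its two outer slopes $1-\omega_\pm s_\pm$ lie in $(0,2\delta)$. With a free scale parameter $\zeta$, as in [11], we define

$$(\hat\zeta,\hat\theta)=\operatorname*{argmin}_{\zeta,\theta}\big\langle\tilde p\,\rho(e^\zeta q_\theta/\tilde p)\big\rangle. \tag{3}$$

We set $\hat\theta=0$ if the minimizer is not unique. Only observed states enter (3).

**Proposition 1.** *The criterion (3) is convex. For a suitable $u$, it equals $2\,\mathrm{KL}(\tilde r_1,\tilde r_{1/2})$ for the model $e^\zeta q_\theta$. The estimator $\hat\theta$ is monotone.*

*Proof.* The derivative of $\rho(e^y)$ is the increasing function $A(e^y)$, which gives convexity.

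For $t\ne1$ we have $0<\rho(t)\le t-1-\log t$, and $\rho$ tends to infinity at both ends. Let $a(t)$ solve $a-1-\log a=\rho(t)/2$ on the same side of $1$ as $t$. Then $a$ is an increasing homeomorphism of $(0,\infty)$, and $a(t)$ lies strictly between $1$ and $t$ for $t\ne1$.

Let $\xi$ map $[a(2),2]$ onto $[1/2,1]$ and $[1/2,a(1/2)]$ onto $[-1,-1/2]$ increasingly. Extend it by $\xi\circ a=\xi/2$ and $\xi(1)=0$. For $u=\xi^{-1}$ we have $a_1=1$ and $a_{1/2}=a$, which proves the second claim.

In a binary model with both values of $\phi$ observed, $\hat\zeta$ depends only on $\{\phi=0\}$, and $y=\hat\zeta+\hat\theta$ solves

$$\int A(e^yt)\,dF(t)=0. \tag{4}$$

Since $A$ is increasing, $F'\le F$ implies $y'\le y$. ∎

## 4 Statistical Property

For $k\ge0$ let

$$\Psi(k,\lambda)=k-\lambda-\omega_+(k-s_+\lambda)_++\omega_-(s_-\lambda-k)_+ .$$

For $k\ge1$ this equals $-kA(\lambda/k)$. The asymmetry of $s_\pm$ and $\omega_\pm$ is chosen to cancel the skewness of the Poisson distribution.

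**Lemma 1.** *If $N$ is Poisson with mean $\lambda$, then $|E\Psi(N,\lambda)|\le C\sqrt\delta$ for all $\lambda>0$.*

*Proof.* Put $P_+=E(N-s_+\lambda)_+$ and $P_-=E(s_-\lambda-N)_+$. Then $E\Psi=\omega_-P_--\omega_+P_+$.

First let $\lambda\le1/\delta$. The Berry–Esseen theorem gives $P(N\le y)=1/2+O(\lambda^{-1/2})$ for $|y-\lambda|\le2$. Integrating between $\lambda$ and $s_\pm\lambda$ gives

$$P_\pm=\tfrac12E|N-\lambda|-\tfrac12\delta\lambda+O(\delta\sqrt\lambda+\delta^2\lambda).$$

Since $\omega_+-\omega_-=O(\delta)$, the claim follows.

Now let $\lambda>1/\delta$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and upper tail, and put $G(y)=\varphi(y)-y\bar\Phi(y)$. Uniformly in $y$,

$$E\big(\pm(N-\lambda)-y\sqrt\lambda\big)_+=\sqrt\lambda\,G(y)\pm\tfrac16y\varphi(y)+O(\lambda^{-1/2}). \tag{5}$$

Indeed, the main terms are the expectation under the one-term Edgeworth measure, which has the correct mass and mean. By $|v|=\frac2\pi\int_0^\infty(1-\cos sv)s^{-2}ds$, the error is at most

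$$\int_0^\infty\big|e^{\lambda(e^{is}-1-is)}-e^{-\lambda s^2/2}(1-i\lambda s^3/6)\big|\,s^{-2}ds.$$

On $[0,\pi]$ the modulus is at most $C(\lambda s^4+\lambda^2s^6)e^{-c\lambda s^2}$. The $j$th subsequent period contributes $O(j^{-2}\lambda^{-1/2})$. This proves (5).

Put $y=\delta\sqrt\lambda$ and apply (5) at $y(1\pm\delta/6)$. As $G'=-\bar\Phi$, Taylor expansion gives

$$P_\pm=\sqrt\lambda\,G(y)\pm\tfrac16\big(y\varphi(y)-y^2\bar\Phi(y)\big)+O(\sqrt\delta)=\sqrt\lambda\,G(y)(1\pm\delta/6)+O(\sqrt\delta).$$

The main terms cancel in $\omega_-P_--\omega_+P_+$. ∎

**Proposition 2.** *If $n/K\to\infty$, then $\hat\theta-\hat\theta_{MLE}=O_P(\Delta)$. Moreover, $\hat\theta$ is $L$-stable with a constant $L$ for all large $n,K$.*

*Proof.* Put $\beta=(\zeta,\theta)$, $z_x=(1,\phi(x))$ and $\lambda_x(\beta)=ne^\zeta q_\theta(x)$. Let $\beta_0=(-\log Z_{\theta_0},\theta_0)$ and $\lambda_x=\lambda_x(\beta_0)$. The proposed estimator and the MLE solve, respectively,

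$$S(\beta)=\sum_{x:n_x>0}z_x\Psi(n_x,\lambda_x(\beta))=0,\qquad S^*(\beta)=\sum_xz_x(n_x-\lambda_x(\beta))=0.$$

The choice of $\delta$ gives

$$K\sqrt\delta/n\asymp\Delta=o(\delta),\qquad K\delta^{-2}n^{-1/2}\le\sqrt K/\delta\le K\sqrt\delta. \tag{6}$$

*The equations at $\beta_0$.* Let $\Xi(k,\lambda)=\Psi(k,\lambda)-(k-\lambda)$. It is $1$-Lipschitz in $k$ and vanishes for $|k-\lambda|\le\delta\lambda/2$. Put $X(j)=\sum_xz_x\Xi(n_x(j),\lambda_x)$, where $n_x(j)$ counts the first $j$ examples of an infinite sample.

The difference between $(S-S^*)(\beta_0)$ and $X(n)$ comes from empty states. Its expected norm is at most $C\delta\sum_x\lambda_xe^{-\lambda_x}\le CK\delta$.

Let $N$ be an independent Poisson variable with mean $n$. The terms of $X(N)$ are independent, and Lemma 1 bounds its mean by $CK\sqrt\delta$. By the fourth Poisson moment, its total variance is at most

$$C\sum_x\min\Big\{\lambda_x,\frac{\lambda_x+3\lambda_x^2}{\delta^2\lambda_x^2}\Big\}\le CK\delta^{-2}.$$

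For $j=n+O(\sqrt n)$, we have $E(n_x(j)-\lambda_x)^2=O(\lambda_x)$. Chebyshev's inequality, used for the states with $\delta\lambda_x\ge4$, gives

$$E\|X(j+1)-X(j)\|\le C\sum_x\frac{\lambda_x}n\cdot\frac1{\delta^2\lambda_x}\le\frac{CK}{n\delta^2}.$$

Thus $X(N)-X(n)=O_P(K\delta^{-2}n^{-1/2})$. By (6), $(S-S^*)(\beta_0)=O_P(K\sqrt\delta)$.

*Curvature.* Call $x$ bad if $|n_x-\lambda_x|>\delta\lambda_x/2$, and put $V=\sum_{x\text{ bad}}\lambda_x$. Then $EV\le4K\delta^{-2}$. Split $V$ into upward and downward deviations. Negative association of multinomial counts [6] and the fourth moment bound the variance of each part by $CK\delta^{-4}$. Hence $V\le5K\delta^{-2}\le\iota n/60$ with probability tending to one.

On the ball $\|\beta-\beta_0\|\le\delta/4$, all other states remain on the central piece of $A$. Therefore $S-S^*$ is $3V$-Lipschitz there. The eigenvalues of $\langle\bar q_{\theta_0}zz^T\rangle$ are at least $\iota/3$. So $n$ times the criterion (3) is $(\iota n/4)$-strongly convex on this ball.

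The zero $\beta^*$ of $S^*$ satisfies $\beta^*-\beta_0=O_P(n^{-1/2})=o_P(\delta)$. By (6), $S(\beta^*)=O_P(K\sqrt\delta)$. Strong convexity on the ball and global convexity now give $\hat\beta-\beta^*=O_P(\Delta)$.

*Stability.* Let $\mathcal G$ require that the root $y$ of (4) has $|y|\le2$, and that $e^yt$ lies on the central piece with $F$-probability at least $3/4$. In the binary models of Sect. 2.2, $\{\phi=1\}$ has probability at least $\iota$. The bounds above therefore show that $\mathcal G$ has probability tending to one.

For a comparable pair in $\mathcal G$, couple $t\sim F$ and $t'\sim F'$ by quantiles. Subtracting the two equations (4) gives

$$(e^y-e^{y'})E[\vartheta t]=e^{y'}E[\vartheta(t'-t)],$$

where $\vartheta\in(0,1]$ is a secant slope of $A$. With probability at least $1/2$, both $\vartheta=1$ and $t\ge e^{-2}/2$. Hence $|y-y'|\le CE|t-t'|=C\int|F-F'|$. ∎

## 5 Lower Bound

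### 5.1 Expected Ratio Measures

A state with Poisson count $N\ge1$ and mean $\lambda$ puts mass $N$ at the ratio $\lambda/N$. If the means have intensity $w$, the expected mass has density

$$Mw(t)=\sum_{k\ge1}k^2c_ke^{-kJ(t)}w(kt),\qquad c_k=\frac{k^ke^{-k}}{k!},\quad J(t)=t-1-\log t.$$

Its total mass is $\int\lambda w$. We apply $M$ to signed $w$ too, and identify densities with measures. The first lemma says that small means can produce any signed profile at bounded cost.

**Lemma 2.** *Let $R$ be bounded and supported in $[1/2,2]$. There is $v$ supported in $(0,2]$ such that $Mv=R$ and $v$ has the sign of $R$ on $(1,2]$. For every $j\ge0$,*

$$\int\lambda^{-j}|v|\le C_j\int|R|,\qquad \sup M|v|\le C\sup|R|.$$

*Proof.* We have $Mv=(1+Q)(\lambda e^{-\lambda}v)$, where

$$Qf(t)=\sum_{k\ge2}\frac{k(kt)^{k-1}}{(k-1)!}f(kt).$$

If $f$ is supported in $(0,b]$ with $b\le2$, then $Qf$ is supported in $(0,b/2]$. Each of the norms $\int t^{-j}|f|$ and $\sup|f|$ is multiplied by at most $\sum_{k\ge2}k^{j+1}b^{k-1}/(k-1)!\le C_jb$. Thus $Q^i$ multiplies them by at most $(2C_j)^i2^{-i(i-1)/2}$. Take $v=\lambda^{-1}e^\lambda\sum_{i\ge0}(-Q)^iR$. Only the term $i=0$ reaches $(1,2]$. ∎

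For small $\eta>0$, put $\varepsilon=\eta^{5/2}$ and $\ell=\log^2(1/\eta)$. Let $\tau$ multiply all ratios by $e^{-\varepsilon}$, so that $\tau f(t)=e^\varepsilon f(e^\varepsilon t)$. Define

$$g(\lambda)=\lambda^{-1/2}e^{-\eta^2\lambda/2}\qquad\text{on }[\eta^{-1/3},\ell\eta^{-2}],$$

$$\kappa(\lambda)=-8\pi^2\eta^{-3}\lambda^{-1/2}(1+2\pi\eta\lambda)e^{-2\pi\eta\lambda}\sin(2\pi\lambda)\qquad\text{on }[\eta^{-1/3},\ell\eta^{-1}],$$

and set both to zero elsewhere. The next lemma shows that $\kappa$, whose typical mean is $\eta^{-1}$, imitates a shift of $g$, whose typical mean is $\eta^{-2}$.

**Lemma 3.** *Put $R=\varepsilon^{-1}(\tau-1)Mg-M\kappa$ and $W=[1/2,3/2]$. Then*

$$\int_W|R|\le C\eta^{-7/2},\qquad \sup_W|R|\le C\eta^{-4}.$$

*On $[1/3,3]$, we also have $Mg(t)\le C(|t-1|+\eta)^{-4}$ and $M|\kappa|\le C\eta^{-5}$.*

*Proof.* The last two bounds follow by summing the series, using $c_k\le Ck^{-1/2}$.

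For the first two, begin without the truncations. Put $H(s)=\sum_kk^{3/2}c_ke^{-ks}$. Then

$$M[\lambda^{-1/2}e^{-z\lambda}](t)=t^{-1/2}H(J+zt),\qquad M[\lambda^{1/2}e^{-z\lambda}](t)=-t^{1/2}H'(J+zt).$$

Stirling's formula gives $k^{3/2}c_k=c_0k+O(1)$ with $c_0=(2\pi)^{-1/2}$. Hence, for $0<\Re s\le C$ and $|\Im s|\le\pi$,

$$H(s)=c_0s^{-2}+O(1/\Re s),\qquad -H'(s)=2c_0s^{-3}+O((\Re s)^{-2}). \tag{7}$$

Write $x=t-1$ and $\varrho=|x|+\eta$. For $g$, the argument $s=J+\eta^2t/2$ satisfies

$$s\asymp\varrho^2,\qquad s=(x^2+\eta^2)/2+O(\varrho^3),\qquad s'=x+O(\varrho^2).$$

By (7), $(tMg)'=-16c_0x(x^2+\eta^2)^{-3}+O(\varrho^{-4})$ on $[1/2,2]$. The main term has derivative $O(\varrho^{-6})$, and $\varepsilon\le\eta^2$. Integrating over the shift gives, on $W$,

$$\varepsilon^{-1}(\tau-1)Mg(t)=-\frac{16c_0x}{(x^2+\eta^2)^3}+O(\varrho^{-4}). \tag{8}$$

Next, $\kappa$ is the imaginary part of

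$$(16\pi^3\eta^{-2}\lambda^{1/2}+8\pi^2\eta^{-3}\lambda^{-1/2})e^{-2\pi(\eta+i)\lambda}.$$

Since $H$ has period $2\pi i$, its argument can be taken as

$$s=J+2\pi\eta t+2\pi ix=2\pi(\eta+ix)+O(\varrho^2).$$

On $W$ we have $|s|\asymp\varrho$ and $\Re s\asymp x^2+\eta$. By (7),

$$M\kappa(t)=\Im\left[\frac{4c_0}{\eta^2(\eta+ix)^3}+\frac{2c_0}{\eta^3(\eta+ix)^2}\right]+O\left(\frac{\eta^{-3}}{x^2+\eta}\right). \tag{9}$$

The imaginary part in (9) equals the main term of (8) exactly. Therefore $|R|\le C\eta^{-3}/(x^2+\eta)$, which gives both bounds.

It remains to restore the truncations. The upper ones change $R$ on $W$ by less than any power of $\eta$. The lower one for $g$ changes it by at most $C\eta^{-2/3}/\varepsilon\le C\eta^{-7/2}$. The lower one for $\kappa$ changes it by at most $C\eta^{-11/3}$ pointwise, and by at most $C\eta^{-3}\int_0^{\eta^{-1/3}}\lambda^{1/2}d\lambda\le C\eta^{-7/2}$ in $L^1$. ∎

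### 5.2 Monotone or Stable Estimators

**Proposition 3.** *Let $d=1$, $n\ge K(\log K)^7$ and $\Lambda=\min\{n/K,K^{2/3}\}$. There is $c>0$ such that the following holds for all large $K$. If a ratio estimator $T$ is monotone, or is $L$-stable with $L\le\Lambda^{1/5}$, then some binary model in $\mathcal M_K$ satisfies*

$$P\big(|T-\hat\theta_{MLE}|\ge c\Delta\big)\ge0.4.$$

*Proof.* We construct two datasets whose MLEs differ by order $\Delta$, while $T$ cannot follow this difference.

*Step 1: intensities.* Put $m=K/C_1$ for a large absolute constant $C_1$, and let

$$\eta=\max\{20\sqrt{m/n},\ m^{-1/3}/50\}.$$

Then

$$m\eta^3\ge c,\qquad \eta^{-2}\asymp\Lambda,\qquad m\sqrt\eta/n\asymp\Delta. \tag{10}$$

The assumption on $n$ makes $e^{-c\eta^{-1/3}}$ smaller than any power of $1/K$. The Chernoff bound $E[N;\lambda/N\notin[2/3,4/3]]\le C\lambda e^{-c\lambda}$ therefore gives $\int_{W^c}|R|=o(1/m)$.

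Set $\sigma=1$ in the monotone case and $\sigma=0$ in the stable case. Let $U=3\cdot\mathbf 1_{(0,1/3]}$. By Lemma 2, choose $v$ with

$$Mv=\eta^{7/2}R\,\mathbf 1_W-\tfrac\sigma3\mathbf 1_{(3/2,2]}.$$

Lemmas 2 and 3 give $\int\lambda^{-j}|v|\le C_j$ and $\sup M|v|\le C\eta^{-1/2}$. Also, $v^+$ vanishes above $3/2$. Define

$$w_*=m\eta g,\qquad w_0=m(\eta^{7/2}\kappa^++v^++\sigma U),\qquad w_1=m(\eta^{7/2}\kappa^-+v^-).$$

Each has total mass at most $Cm$. For $i=0,1$,

$$\int\lambda w_*=(\sqrt{2\pi}+o(1))\frac m{\eta^2},\qquad \int\lambda w_i\asymp\frac m\eta,\qquad \int\lambda^2w_i\le\frac{Cm}{\eta^2}. \tag{11}$$

Put $\Sigma=MU-\frac13\mathbf 1_{(3/2,2]}$, which has total mass zero. By the definition of $R$,

$$M(w_0-w_1)=(\tau-1)Mw_*+\sigma m\Sigma+e,\qquad \int|e|=o(1). \tag{12}$$

In particular, $\int\lambda(w_0-w_1)=o(1)$.

*Step 2: states and counts.* For each of the three intensities $w$, cut $(0,\infty)$ into consecutive intervals of $w$-mass one, the last possibly smaller. Draw one mean $\lambda$ independently from each interval according to $w$, keeping the last with probability equal to its mass. The sum of the drawn means differs from $\int\lambda w$ by at most twice the upper end of the support.

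Give each state an independent Poisson count. Let $\pi_*,\pi_0,\pi_1$ be the resulting measures $\sum N\delta_{\lambda/N}$. Each is a sum of independent terms and has expectation $Mw$. Symmetrization, sorting by ratio and Doob's inequality give

$$E\sup_t|\pi(0,t]-E\pi(0,t]|\le4\Big(\int(\lambda+\lambda^2)w\Big)^{1/2}. \tag{13}$$

For Poisson laws, $\mathrm{TV}(\mathrm{Poi}(a),\mathrm{Poi}(b))\le|\sqrt a-\sqrt b|$. Given the means, the totals of $\pi_0$ and $\pi_1$ are Poisson. Their parameters have order $m/\eta$ and differ by $O(\ell/\eta)$. By (10), we can couple $\pi_0$ and $\pi_1$ so that their totals agree with probability $1-o(1)$. All fluctuation bounds below use only their marginal laws.

Define

$$\nu_0=\pi_*+\pi_0,\qquad \nu_1=\tau(\pi_*+\pi_1),\qquad D(t)=\nu_0(0,t]-\nu_1(0,t].$$

With probability $1-o(1)$, the totals agree and every observed state with $\lambda\ge\eta^{-1/3}$ has $\lambda/N\in[2/3,4/3]$. On this event $D=0$ on $[2,\infty)$, and only states with $\lambda\le2$ contribute to $D$ below $1/3$.

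*Step 3: ratios in $[1/3,2]$.* By (12),

$$E(\nu_0-\nu_1)=\sigma m\Sigma+(1-\tau)Mw_1+e.$$

Since $Mw_1\le Cm\eta^{-3/2}$ on $[1/3,3]$, we obtain

$$ED(t)=\sigma m\,\Sigma(0,t]+O(m\eta). \tag{14}$$

The common states contribute $-\pi_*(t,te^\varepsilon]$ to $D(t)$. Its terms are at most $3\ell\eta^{-2}$ in size. By Lemma 3, the size of its mean is at most $Cm\eta\varepsilon(|t-1|+\eta)^{-4}$. Its standard deviation therefore has integral at most $C\sqrt{\ell m}\,\eta^{-1/4}\le Cm\eta$ over $[1/3,2]$.

Its fluctuation is also $o_P(m)$ uniformly in $t$. To see this, take a geometric grid with ratio $e^{\varepsilon\eta}$. Each mesh interval has expected mass $O(m\sqrt\eta)=o(m)$. Each interval with endpoint ratio at most $e^{2\varepsilon}$ has variance at most $C\ell m\eta^{-5/2}\le C\ell m^{11/6}$. By Bernstein's inequality, it deviates from its mean by $m^{0.95}$ with probability smaller than any power of $1/m$. A union bound over grid intervals, followed by sandwiching $(t,te^\varepsilon]$ between two of them, proves the claim.

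For $\pi_0$ and $\pi_1$, note that $|\lambda/N-1|\ge y$ implies $N^2\le(N-\lambda)^2/y^2$. The lower tail at $t<1$ and the upper tail at $t>1$ thus have variance at most $Cm/(\eta(t-1)^2)$. The total has variance at most $Cm/\eta$. By (11), every interval has variance at most $Cm/\eta^2$. Hence, on $[1/3,3]$,

$$\mathrm{sd}\,\pi_i(0,t]\le\frac{C\sqrt{m/\eta}}{|t-1|+\sqrt\eta}.$$

The integral of this bound is $O(m\eta\log(1/\eta))$ by (10). By (13), the uniform fluctuation is $O_P(\sqrt m/\eta)=o_P(m)$. Altogether,

$$\int_{1/3}^2|D-ED|=O_P(m\eta\log(1/\eta)),\qquad \sup_{[1/3,2]}|D-ED|=o_P(m). \tag{15}$$

*Step 4: ratios below $1/3$.* Let $D^s$ be the contribution of states with $\lambda\le2$. For $t<1/3$,

$$ED^s(t)=\sigma m\,MU(0,t]-m\,Mv^-(t,te^\varepsilon],\qquad MU(0,t]\ge t^2.$$

The negative moments of $v$ give $M|v|(0,t]\le C_jt^j$ for every $j$. The density bound gives $Mv^-(t,te^\varepsilon]\le C\eta^2$. Taking a geometric mean, $Mv^-(t,te^\varepsilon]\le C_j\eta t^j$ for every $j$.

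Suppose $\sigma=0$. Since $E[N^2(N/\lambda)^{2r}]\le C\lambda^{-2r}$ for $\lambda\le2$, we have $\mathrm{sd}\,D^s(t)\le C\sqrt m\,t^r$. Together with (14) and (15), this yields

$$\int_0^\infty|D(t)|(t^r+t^{-r})\,dt=O_P(m\eta\log(1/\eta)). \tag{16}$$

Suppose $\sigma=1$. With probability $1-o(1)$, the following all hold.

* Below $m^{-1/5}$, $\nu_1$ has no mass, because its small states have expected mass $O(m\cdot m^{-6/5})$ there.
* On $[m^{-1/5},1/3)$, $D^s>0$. Indeed, $ED^s\ge m^{3/5}/2$, while (13) applied to the small states bounds the fluctuation by $O_P(\sqrt m)$.
* On $[1/3,3/2]$, $D>0$ by (14) and (15), since $\Sigma(0,t]=1/6$.
* Above $3/2$, $\nu_0$ has no mass, and the totals agree.

Therefore

$$P\big(D(t)\ge0\text{ for all }t\big)\to1. \tag{17}$$

*Step 5: the models.* Condition on all drawn means. Model $i\in\{0,1\}$ has a block consisting of the states of $\pi_*$ and $\pi_i$, with $\phi=1$ and $h=e^{-i\varepsilon}\lambda/n$. Let $B_i$ be the sum of their means. Then

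$$B_i=(\sqrt{2\pi}+o(1))m\eta^{-2}\le0.007n,\qquad |B_0-B_1|\le C\ell/\eta=o(\varepsilon B_0).$$

We complete the models in one of two ways.

* If $\eta=20\sqrt{m/n}$, add one state with $\phi=0$ and $h=1-B_0/n$. The true parameter of model $i$ is $i\varepsilon$.
* Otherwise, add two states with $\phi=0$ and $\phi=1$, each with $h=(1-B_0/n)/2$. The true parameter of both models is $0$.

For large $C_1$ there are at most $K$ states, and the normalization constants tend to $1$. The probability of $\{\phi=1\}$ tends to $\sqrt{2\pi}/400$ in the first case and is within $0.01$ of $1/2$ in the second. Both models thus belong to $\mathcal M_K$.

Dataset $i$ uses the Poisson counts of Step 2 on the block. The remaining examples are assigned independently and uniformly to the added states, identically in both datasets when the totals agree. The event that a block total exceeds $n$ has probability $o(1)$ and may be treated arbitrarily.

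Each dataset is within total variation $0.02$ of a true sample from its model. Only the law of the block total differs. The distance between a binomial law with success probability $p$ and the Poisson law of the same mean is at most $p$ [1], and here $p\le0.007$. Changing that mean to $B_i$ costs $o(1)$ in the first case. It costs at most $\varepsilon\sqrt{B_1}\le0.005$ in the second.

With probability $1-o(1)$, the ratio distributions $\mu_0,\mu_1$ are comparable and $F_0-F_1=D/n'$, where $n'\ge n/200$ is the number of examples with $\phi=1$.

In the monotone case, (17) gives $T(\mu_1)\le T(\mu_0)$. In the stable case, both distributions lie in $\mathcal G$ with probability at least $0.94$. On that event, (10) and (16) give

$$|T(\mu_1)-T(\mu_0)|=O_P\big(L\sqrt\eta\log(1/\eta)\big)\Delta=o_P(\Delta).$$

On the other hand, the MLE of a binary model is the empirical log-odds of $\{\phi=1\}$ minus its log-odds under $h$. The empirical log-odds agree. The MLE of dataset 1 therefore exceeds that of dataset 0 by

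$$\log\frac{B_0+B'}{e^{-\varepsilon}B_1+B'}\asymp\frac{\varepsilon B_0}n\asymp\Delta,$$

where $B'=0$ in the first case and $B'=(n-B_0)/2$ in the second.

Thus, with probability at least $0.9$, $T$ is at distance at least $c\Delta$ from the MLE on one of the two datasets. For some $i$ and some realization of the means, this happens on dataset $i$ with probability at least $0.45$. Passing to a true sample loses at most $0.02$. ∎

**Corollary 1.** *Let $d=1$. Among ratio estimators that are monotone, or stable with bounded $L$, a uniformly efficient one exists if and only if $n/K^{5/3}\to\infty$.*

*Proof.* We have $\sqrt n\Delta=(K^{5/3}/n)^{3/4}+(K^{5/3}/n)^{1/2}$, so Propositions 1 and 2 give sufficiency. If $n\le CK^{5/3}$ along a subsequence, apply Proposition 3 to $\mathcal M_{K'}\subset\mathcal M_K$ with $K'=\lfloor(n/C)^{3/5}\rfloor$. ∎

### 5.3 Fixed Deformations

Finally, we show that the original estimator with a fixed deformation does not reach this threshold.

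**Proposition 4.** *Let $d=1$, and fix $u$, $\alpha$, $\alpha'$ and $\gamma>0$. Suppose that $a=a_\alpha$ and $b=a_{\alpha'}$ are positive and $C^2$ on $(0,\infty)$, with $a'(1)\ne b'(1)$. Suppose also that $a^{\pm1}$, $b^{\pm1}$ and their first two derivatives are bounded by a constant times a power of $t+1/t$. Then the minimizer of (2) is uniformly efficient only if $n/K^2\to\infty$.*

The assumptions hold for $u=\exp$ and $\alpha\ne\alpha'$. They also hold for the three examples of [8], with positive deformation parameters and distinct $\alpha,\alpha'\in(0,1]$.

*Proof.* Suppose that $K\ge2c\sqrt n$ along a subsequence. Take $m=\lfloor c\sqrt n\rfloor$ states with $\phi=1$ and $h=\lambda/n$. Split the remaining unit mass equally between two states with $\phi=\pm1$, and let $\theta_0=0$.

Put

$$(f_1,f_2,f_3)=\big(a,\ b,\ a^{1/(1+\gamma)}b^{\gamma/(1+\gamma)}\big),\qquad f=\frac{f_1+\gamma f_2}{1+\gamma}-f_3.$$

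Then $f'(1)=0$ and $f''(1)=\gamma(a'(1)-b'(1))^2/(1+\gamma)^2>0$.

Uniformly for $\theta=O(n^{-1/2})$, each sum $\langle\tilde pf_j(q_\theta/\tilde p)\rangle$ is $1+O_P(n^{-1/2})$ and has derivative $O_P(n^{-1/2})$. So the derivative of (2) is $\langle\tilde p\,\phi\,tf'(t)\rangle+O_P(1/n)$, where $t=q_\theta/\tilde p$.

Expand the terms of the two large states around $t=1$. The other counts are within total variation $o(1)$ of independent Poisson variables, so the law of large numbers applies to them. The derivative becomes

$$f''(1)(\theta-\hat\theta_{MLE})+\frac mn\chi(\lambda)+o_P(n^{-1/2}),\qquad \chi(\lambda)=E[\lambda f'(\lambda/N);N\ge1].$$

If $\chi$ vanished on $(0,2]$, Lemma 2 would give $\int tf'(t)R(t)\,dt=\int\chi v=0$ for every bounded $R$ supported in $[1/2,2]$. The growth condition justifies this exchange of integrals. This contradicts $f''(1)>0$.

Choose $\lambda$ with $\chi(\lambda)\ne0$. Then, with probability tending to one, (2) has no stationary point within a fixed multiple of $n^{-1/2}$ of the MLE. ∎

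## 6 Conclusion

We determined the best worst-case distance to the MLE, up to constants, for monotone or stable ratio estimators of a scalar parameter when $n\ge K(\log K)^7$. The efficiency threshold in this class is $K^{5/3}$. It is attained by a convex generalized empirical localization with the extended KL-divergence and a free scale.

The lower bound uses a freely chosen base measure $h$, so it is not a statement about Boltzmann machines in particular. It does not cover procedures that use counts and weights separately, or ratio estimators that satisfy neither regularity condition. We also leave open whether (2) with $\gamma>0$ and a varying $u$ can attain the threshold.
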